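\documentclass[a4paper,twocolumn,aps,prl]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\Bi}{\mathrm{Bi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\begin{document}

\title{A universal speed limit for the edge counting statistics of trapped fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the counting statistics at the edge of $N$ non-interacting fermions, in the ground
state of a one-dimensional trap, can approach their random matrix limit. The trap is any fixed
confining potential that is monotone at large distances, and no smoothness is assumed. We prove
that, if the trap is symmetric, no choice of centring and scale gives locally uniform convergence
with error $o(N^{-2/3})$, even for the mean particle number. The exponent of the harmonic trap is
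therefore optimal. In an asymmetric trap the bound holds for the slower of the two edges. A single
edge can have error $O(N^{-\gamma})$ for any $\gamma<2$ and for no $\gamma>2$, and every
$\gamma>2/3$ forces its wall to be asymptotically linear.
\end{abstract}

\maketitle

Cold atomic gases can be held in traps of widely adjustable shape, yet their local quantum
fluctuations retain little memory of that shape \cite{DLMS19}. For non-interacting fermions in a
symmetric, monotone well, Eisler \cite{Eisler13} showed by a semi-classical argument that the full
counting statistics (FCS) near the edge of the cloud are those of the Airy kernel of random matrix
theory \cite{TW94}. He also estimated the finite-size corrections from the curvature of the
potential. For $V\propto x^p$ they decay as $N^{-2/3}$, with a prefactor $p-1$ and an exponent that
does not depend on $p$. This raises the question whether a better designed trap could improve the
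exponent.

The limit itself is now well understood. Conditions on the potential were derived in
Ref.~\cite{DLMS16}, and convergence was proved for smooth potentials in
Refs.~\cite{Bornemann16,DL21}, in the latter with a semi-classical error corresponding to
$N^{-1/3}$. The harmonic trap is equivalent to the Gaussian unitary ensemble. There the optimally
centred kernel has error $O(N^{-2/3})$, with a remainder that decays exponentially outside the cloud
\cite{GFF05,Choup06,JM12}. Optimal scaling variables and complete expansions are known for this and
other matrix ensembles \cite{FT19,Bornemann24,LMZ26}. These works compute the correction for a given
regular model. They do not exclude that some other potential, possibly one with fine structure on
many scales, cancels it. To our knowledge no lower bound valid for all traps has been available.

Here we prove such a bound, in a class that contains all the potentials of Ref.~\cite{Eisler13}.
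There are two sources of error: the drift of the edge length scale as particles are added, and the
discreteness of the levels. We show that they cannot cancel for all $N$ in a block of consecutive
particle numbers. A count of nodes then shows that, in a symmetric trap, they cannot both be small.
The first step is a local and quantitative instance of the principle that the density determines the
potential \cite{HK64}. We also give examples showing that symmetry, and the independence of the trap
from $N$, are both needed.

We set $\hbar=2m=1$, so that $H=-\dd^2/\dd x^2+V$. A \emph{trap} is a locally bounded measurable
$V$ that tends to $+\infty$ as $x\to\pm\infty$ and is monotone on each side outside some bounded
interval. It does not depend on $N$ unless we say so. The eigenvalues are $E_0<E_1<\dots$, and the
real normalized eigenfunction $\varphi_k$ has $k$ nodes. The FCS of $A=(x,\infty)$ are generated by
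\begin{equation}
\chi(\lambda)=\det\left[1+(\ee^{i\lambda}-1)K_N\right]_{L^2(A)},
\end{equation}
where $K_N(x,x')=\sum_{k<N}\varphi_k(x)\varphi_k(x')$. The density and the mean particle number in
$A$ are
\begin{equation}
\rho_N=\sum_{k<N}\varphi_k^2,\qquad n_N(x)=\int_x^\infty\rho_N .
\end{equation}
For the Airy kernel $K_{\Ai}(u,v)=\int_0^\infty\Ai(u+z)\Ai(v+z)\,\dd z$ they become $\varrho$ and
$\nu$, where
\begin{equation}
S=\Ai^2,\quad \varrho(u)=\int_u^\infty S,\quad \nu(s)=\int_s^\infty\varrho .
\end{equation}
Recall that $\varrho=\Ai'^2-u\Ai^2$, and that $\varrho(u)\to\infty$ as $u\to-\infty$.

A \emph{scaling} of the right edge is any sequence of centres $a_N$ and inverse lengths
$\alpha_N>0$. We call it \emph{admissible} if $n_N(a_N+s/\alpha_N)\to\nu(s)$ for every real $s$.
Without this there is no convergence whose rate could be discussed. Its error is
\begin{equation}
\varepsilon_N=\max_{|s|\le1}\left|n_N(a_N+s/\alpha_N)-\nu(s)\right| .
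\end{equation}
Scalings of the left edge, and their errors $\varepsilon_N^-$, are defined by reflection.

\textbf{Theorem 1.} \emph{There is an absolute constant $c>0$ such that, for every trap and all
admissible scalings of its two edges,}
\begin{equation}
\limsup_{N\to\infty}N^{2/3}\max(\varepsilon_N,\varepsilon_N^-)\ge c .
\end{equation}
\emph{In particular, $\limsup N^{2/3}\varepsilon_N\ge c$ for every even trap and every admissible
scaling.}

The harmonic trap attains this order. The error $\varepsilon_N$ involves only the first cumulant, so
the bound passes to stronger measures. These include the Wasserstein distance between the counting
distributions (maximized over $|s|\le1$), and the $L^1$ error of the scaled density and the trace
norm error of the scaled kernel on $(-1,\infty)$. The next two theorems describe what one edge can
gain at the expense of the other.

\textbf{Theorem 2.} \emph{Suppose that a trap has an admissible scaling of its right edge with
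$\varepsilon_N=O(N^{-\gamma})$, where $\gamma>2/3$. Then $\gamma\le2$, and $V(x)/x$ has a finite
positive limit as $x\to+\infty$. If $\gamma<2$, then also $E_N=O(N^{1-\gamma/2})$.}

For the examples we take $\alpha_N=1$, and write $\Delta_N(s)$ for the trace norm of
$K_N(a_N+u,a_N+v)-K_{\Ai}(u,v)$ on $L^2(s,\infty)$. It controls the error of $\chi(\lambda)$ as well
as that of the mean.

\textbf{Theorem 3.} \emph{(a) Let $2/3<\gamma<2$ and $p=2(2-\gamma)/(2+\gamma)$. Let $V$ be smooth,
with $V=x$ for $x\ge0$ and $V=|x|^p$ for $x\le-2$. Then $E_N\asymp N^{1-\gamma/2}$, and for suitable
$a_N$ one has $\Delta_N(s)=O(N^{-\gamma}\log^4N)$ for every $s$.}

\emph{(b) For every $\gamma<2$ there are smooth even convex traps $V_N$, depending on $N$, and
centres $a_N$ such that $\Delta_N(s)=O(N^{-\gamma})$ for every $s$.}

By (a), the relation between rate and Fermi energy in Theorem~2 is sharp up to logarithms. By (b),
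Theorem~1 cannot be proved by looking at one particle number at a time.

We start from the classical third order equation for the square of a solution, long used for
fermion densities \cite{LM79}. The function $q_k=\varphi_k^2$ satisfies
\begin{equation}
q_k''=2\varphi_k'^2+2(V-E_k)q_k
\label{eq:second}
\end{equation}
and $(\varphi_k'^2)'=(V-E_k)q_k'$. Hence $\cL_{E_k}q_k=0$ in the sense of distributions, where
\begin{equation}
\cL_Eq=q'''-2[(V-E)q]'-2(V-E)q' .
\end{equation}
For $V-E=u$ this operator is $\Lambda=\partial^3-4u\partial-2$. From $\Ai''=u\Ai$ one finds
\begin{equation}
\begin{gathered}
S''=2\varrho+4uS,\qquad \Lambda\varrho=-4\varrho,\\
\Lambda S=0,\qquad\Lambda S'=4S',\qquad\Lambda S''=8S'' .
\end{gathered}
\label{eq:airy}
\end{equation}
A change of scale will produce the functions
\begin{equation}
\begin{gathered}
B=(u\varrho)'=\tfrac32\varrho-\tfrac14S'',\\
T=\Lambda B=-6\varrho-2S'',\qquad T'+4B'=-3S''' .
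\end{gathered}
\label{eq:BT}
\end{equation}
For $S,\varrho,B,T$ a subscript denotes translation, as in $S_t(x)=S(x-t)$.

Fix a trap and an admissible scaling. By monotonicity, the convergence to $\nu$ is locally uniform.
By completeness, $n_N(x)\to\infty$ for each fixed $x$. Hence $a_N\to\infty$ and
$\alpha_N(x-a_N)\to-\infty$. We now move $a_N$ to the point where $n_N=\nu(0)$. This is a
displacement of $O(\varepsilon_N)/\alpha_N$, so for large $N$ the new error on $|s|\le3/4$ is at
most $C\varepsilon_N$. Since $n_{N+1}>n_N$, the new centres are strictly increasing. The step of the
edge is
\begin{equation}
\delta_k=\alpha_k(a_{k+1}-a_k)>0 .
\end{equation}

In the \emph{frame of $M$} we use the coordinate $\alpha_M(x-a_M)$ and measure energies from $E_M$
in units of $\alpha_M^2$. We keep the same letters for the transformed quantities, so that
$a_M=E_M=0$ and $\alpha_M=1$. The steps $\delta_k$ do not depend on the frame. On any fixed
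half-line $[x_0,\infty)$ of the frame, $V$ is nondecreasing once $M$ is large. We first record what
admissibility implies without any rate.

\textbf{Lemma 1.} \emph{As $M\to\infty$, $\delta_M\to0$ and $\alpha_{M+1}/\alpha_M\to1$. In the
frame of $M$, $V(x)\to x$ locally uniformly. Moreover $\alpha_N\to1$ and $E_N-a_N\to0$, uniformly
over those $N$ for which $a_N$ lies in a given bounded set.}

\emph{Proof.} We work in the frame of $M$ and pass to subsequences freely. Suppose that
$a_N\to t\in\mathbb R$ and $1/\alpha_N\to b\in[0,\infty]$. Then $N\to\infty$. Either $n_N\ge n_M$
everywhere or $n_N\le n_M$ everywhere. Evaluating both at $a_N+s/\alpha_N$ shows that $s-t-bs$ does
not change sign as $s$ ranges over the nonzero reals. Therefore $b=1$.

Next, $0\le n_{M+1}-n_M\le1$. If $\nu(s)>2$, the values of $n_M$ at $a_{M+1}+s/\alpha_{M+1}$ thus
stay in a compact subset of $(0,\infty)$, and these points stay bounded. Two such values of $s$ show
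that $a_{M+1}=\delta_M$ is bounded. So $\alpha_{M+1}\to1$, and any limit $\delta$ of $\delta_M$
obeys $\nu(s)-\nu(s+\delta)\le1$ for all $s$. Letting $s\to-\infty$ gives $\delta=0$. In particular,
the centres $a_N$ become dense in every bounded interval.

By (\ref{eq:second}), $\rho_M''\ge2V\rho_M$. Testing with a smooth bump $\zeta\ge0$ supported in
$[x,x+1]$ gives $2V(x)\int\zeta\rho_M\le\int\zeta''\rho_M$. Since $\rho_M\to\varrho$ weakly, $V(x)$
is bounded above.

Suppose that $V(x_0)\to-\infty$ for some $x_0$, and let $k\ge M$. On bounded intervals to the left
of $x_0$, the distances between nodes of $\varphi_k$ tend to zero uniformly in $k$. Between two
nodes $|\varphi_k|$ is concave, so the mean of $q_k$ there is at least a third of its maximum.
Sonin's function $\varphi_k^2+\varphi_k'^2/(E_k-V)$ is nondecreasing \cite{Szego}, because its
differential is $\varphi_k'^2\,\dd[(E_k-V)^{-1}]$. Hence, in this region, the mean of $q_k$ on a
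fixed interval is at most $3+o(1)$ times its mean on any fixed later interval. Sum over $M\le k<N$,
where $a_N\to t>0$. In the limit, $\varrho_t-\varrho=\int_0^tS_\tau\dd\tau$ has the same property.
Dividing by $t$ and letting $t\to0$ gives $S(x)\le3S(x')$ for $x<x'<x_0$. This fails when $x'$ is a
zero of $\Ai$.

Thus $V$ is locally bounded, uniformly in $M$. The same statement in the frame of $N$ shows that
$E_N$ is bounded when $a_N$ is. Define the nondecreasing function
\begin{equation}
e(t)=E_k\quad\text{for }a_k\le t<a_{k+1} .
\label{eq:e}
\end{equation}
By Helly's theorem we may assume that $V\to V_\infty$ and $e\to e_\infty$ pointwise.

Let $q$ be the sum of the $q_k$ with $t\le a_k<t'$. For these $k$ the coefficient $V-E_k$ is locally
bounded. On a compact interval, $q_k$ and its first two derivatives are therefore bounded by a
constant times the integral of $q_k$ over that interval. It follows that
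$q\to\int_t^{t'}S_\tau\dd\tau$ locally in $C^1$. It also follows that
$\cL_{e(t)}q=-4\sum(E_k-e(t))q_k'$ is, in the limit, locally of order
$(e_\infty(t')-e_\infty(t))(t'-t)$. Divide by $t'-t$ and let $t'\downarrow t$ at a continuity point
of $e_\infty$. With $Z=V_\infty-e_\infty(t)-(x-t)$ we obtain $4ZS_t'+2Z'S_t=0$.

So $ZS_t^2$ is constant. The constant vanishes, because $Z$ is locally bounded and $S$ has zeros.
Hence $V_\infty(x)=x-t+e_\infty(t)$ for almost every $x$ and a dense set of $t$. Monotonicity and
$e_\infty(0)=0$ give $e_\infty(t)=t$ and $V_\infty(x)=x$. Monotone functions with a continuous limit
converge locally uniformly. $\square$

We now compare the densities for many particle numbers at once. The \emph{block} of $M$ consists of
the indices $M\le N\le M'$, where $M'$ is the first index with $a_{M'}\ge1/4$ in the frame of $M$.
Let $\varepsilon$ be the largest $\varepsilon_N$ in the block, and write
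\begin{equation}
R_N(x)=\alpha_N\varrho(\alpha_N(x-a_N))
\end{equation}
for the Airy approximation of $\rho_N$. For a distribution $F$ on $I=(-1/4,1/4)$, let $\|F\|_*$ be
the supremum of $|\langle F,\zeta\rangle|$ over $\zeta\in C_c^\infty(I)$ with $\|\zeta\|_{C^4}\le1$.
In the next two lemmas the constants are absolute. Only the threshold for $M$ depends on the trap and
the scaling.

\textbf{Lemma 2.} \emph{For large $M$, and all $N$ in its block,}
\begin{equation}
\Big\|\sum_{k=M}^{N-1}\cL_{E_k}(R_{k+1}-R_k)\Big\|_*\le C\varepsilon .
\label{eq:approx}
\end{equation}

\emph{Proof.} With $\rho_k$ in place of $R_k$ the sum vanishes. For any sequence $f_k$, summation by
parts gives
\begin{multline}
\sum_{k=M}^{N-1}\cL_{E_k}(f_{k+1}-f_k)=\cL_{E_N}f_N-\cL_{E_M}f_M\\
-4\sum_{k=M+1}^{N}(E_k-E_{k-1})f_k' .
\label{eq:abel}
\end{multline}
Since $E_{M'}-E_M\to1/4$, it suffices to prove $\|r'\|_*+\|\cL_{E_N}r\|_*\le C\varepsilon$ for
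$r=\rho_N-R_N$ and every $N$ in the block. We know that $r=\omega'$ with $|\omega|\le C\varepsilon$
on $I^+=(-3/8,3/8)$.

We need some bounds on $\rho=\rho_N$. They hold on every fixed bounded interval, uniformly for large
$M$. Put $P=\sum_{k<N}(E_N-E_k)q_k$ and $Y=P+\sum_{k<N}\varphi_k'^2$. Then $0\le P\le Y$ and
\begin{equation}
\begin{gathered}
\rho''=2(V-E_N)\rho+2Y,\quad P''\ge2(V-E_N)P,\\
Y'=(V-E_N)\rho'+2P' .
\end{gathered}
\end{equation}
Testing the first relation shows that $Y$ is bounded in $L^1$, and hence so are $P$ and $\rho''$.
The second then shows that $P''$ is a bounded measure. Since $V$ is bounded and monotone, the third
shows that $Y'$ has bounded variation. By the first, so has $\rho''$. Also
$\rho-\varrho_{a_N}\to0$ uniformly, so $\rho$ is bounded away from zero.

Integration by parts now gives $\|r'\|_*+\|r'''\|_*\le C\varepsilon$. It gives the same bound for
$(Vr)'$, because $V$ has bounded variation. For the remaining term $Vr'$ we write
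\begin{equation}
V=\frac{r''}{2\rho}+U,\qquad U=E_N+\frac{R_N''-2Y}{2\rho},
\end{equation}
where $U'$ has bounded variation. Then
\begin{equation}
\int\zeta Vr'=\int\omega\,\dd[(\zeta U)']-\frac14\int(\zeta/\rho)'\,r'^2 .
\end{equation}
The first integral is $O(\varepsilon)$. For the second, take a cutoff $\zeta_1\ge0$ supported in
$I^+$ and equal to one on $I$. Since $r''$ has bounded variation,
$\int\zeta_1r'^2=\int\omega\,\dd[(\zeta_1r')']=O(\varepsilon)$. $\square$

Equation (\ref{eq:approx}) still contains the unknown potential. The central step is that no
potential can balance it throughout a block, unless both sources of error are small.

\textbf{Lemma 3.} \emph{For large $M$,}
\begin{equation}
\max_{M\le N\le M'}\Big|\frac{\alpha_N}{\alpha_M}-1\Big|+\sum_{k=M}^{M'-1}\delta_k^3
\le C\varepsilon .
\label{eq:key}
\end{equation}

\emph{Proof.} Work in the frame of $M$ and put $h=a_{M'}=1/4+o(1)$. Add a common constant, which is
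$o(1)$, to $V$ and all energies, so that the function
\begin{equation}
g_0(t)=\int_0^t(\tau-e(\tau))\,\dd\tau
\end{equation}
vanishes at $t=h$. Let $g$ and $\beta$ be the piecewise linear functions that take the values
$g_0(a_k)$ and $\alpha_k-1$ at the points $a_k$. Between consecutive centres $g_0''=1$, so
$g-g_0=\frac12(t-a_k)(a_{k+1}-t)$ there. The function $\Gamma(t)=\int_0^t(g-g_0)$ is therefore
increasing, and
\begin{equation}
\Gamma(h)=\frac1{12}\sum_{k=M}^{M'-1}(a_{k+1}-a_k)^3 .
\end{equation}
Put $W=V-x$ and $\cW q=4Wq'+2W'q$. Fix a nonzero bump $\zeta_0\ge0$ supported in $I$, and let
\begin{equation}
D=\max_{[0,h]}|\beta|+\max_{[0,h]}|g|+\Gamma(h)+\Big|\int\zeta_0W\Big| .
\label{eq:D}
\end{equation}
It suffices to show that $D\le C\varepsilon$. If no absolute constant works, there is a sequence of
traps, scalings and blocks with $\varepsilon/D\to0$. In each of them $M$ can be taken so large that
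the conclusions of Lemmas 1 and 2 hold along the sequence.

By Taylor's formula, $R_k=\varrho_{a_k}+\beta(a_k)\tilde B_k$, where $\tilde B_k-B_{a_k}\to0$ with
all derivatives on $I$, uniformly in $k$. We insert the two terms into (\ref{eq:approx}) separately,
with $t=a_N$. For the first we use
$\varrho_{a_{k+1}}-\varrho_{a_k}=\int_{a_k}^{a_{k+1}}S_\tau\dd\tau$ and the exact identity
\begin{equation}
\cL_ES_\tau=-4(\tau-E)S_\tau'-\cW S_\tau ,
\end{equation}
and then integrate by parts in $\tau$. For the second we use (\ref{eq:abel}), $\beta(0)=0$ and
$\|\cL_{E_N}\tilde B_N-T_t\|_*\to0$. With $Q_t=\int_0^tS_\tau\dd\tau$ the result is
\begin{multline}
\cW Q_t=\beta(t)T_t-4g(t)S_t'+4\int_0^tS_\tau''\,\dd\Gamma(\tau)\\
-4\int_0^tg(\tau)S_\tau''\,\dd\tau-4\int_{(0,t]}\beta(\tau)B_\tau'\,\dd e(\tau)+o(D).
\label{eq:volterra}
\end{multline}
This holds in the norm $\|\cdot\|_*$, uniformly over the centres $t=a_N$ of the block.

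We first extract a limit. At $t=h$ the function $Q=Q_h$ is smooth and bounded away from zero on $I$,
and $\cW Q=2(WQ^2)'/Q$. Thus $\|(WQ^2)'\|_*\le CD$. Every $\zeta\in C_c^\infty(I)$ can be written as
$Q^2\xi'+b\zeta_0$, with $\xi\in C_c^\infty(I)$ and $\|\xi\|_{C^4}+|b|\le C\|\zeta\|_{C^3}$. Hence
\begin{equation}
\Big|\int W\zeta\Big|\le CD\|\zeta\|_{C^3} .
\label{eq:W}
\end{equation}

Now subtract the equations (\ref{eq:volterra}) at two centres $t<t'$, and write $[\,\cdot\,]$ for
increments. By (\ref{eq:W}) and Lemma~1,
\begin{equation*}
\big\|[\beta]T_t-4[g]S_t'+4[\Gamma]S_t''\big\|_*\le CD(t'-t)+o(D).
\end{equation*}
By (\ref{eq:airy}), $\varrho$, $S'$ and $S''$ are analytic eigenfunctions of $\Lambda$ with distinct
eigenvalues. So $T_t$, $S_t'$ and $S_t''$ are linearly independent on $I$, uniformly for bounded
$t$. Each of the three increments is therefore at most $CD(t'-t)+o(D)$.

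The centres become dense, and $\beta,g,\Gamma$ are monotone between adjacent centres. Along a
subsequence, $\beta/D$, $g/D$ and $\Gamma/D$ thus converge uniformly to Lipschitz functions on
$[0,1/4]$, and $W/D$ converges as a distribution on $I$. We denote the limits by the same letters.
For them the expression (\ref{eq:D}) equals one, and
\begin{equation}
\beta(0)=\Gamma(0)=g(0)=g(1/4)=0 .
\label{eq:bc}
\end{equation}
They satisfy (\ref{eq:volterra}) for all $t$, with $\dd e=\dd\tau$ and no remainder.

We show that these limits vanish. Differentiate in $t$, and use (\ref{eq:BT}) and $S'''=4uS'+2S$.
For almost every $t$ this gives
\begin{equation}
4ZS_t'+2Z'S_t=\lambda_1\varrho_t+\lambda_2S_t''\quad\text{on }I,
\label{eq:ode}
\end{equation}
where
\begin{equation*}
\begin{gathered}
Z=W-3\beta(t)(x-t)+g'(t),\\
\lambda_1=-6\beta'(t),\qquad\lambda_2=4\Gamma'(t)-2\beta'(t).
\end{gathered}
\end{equation*}
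Multiplying (\ref{eq:ode}) by $S_t$ shows that $ZS_t^2$ extends to an entire function. So $W$ has a
meromorphic continuation, whose poles $x$ satisfy $\Ai(x-t)=0$. But $W$ does not depend on $t$, and
therefore it has no poles. Thus $Z$ is entire, and (\ref{eq:ode}) holds on the whole real line.

At a zero of $\Ai$ we have $S=S'=0$ and $S''=2\varrho\neq0$. This forces $\lambda_1=-2\lambda_2$. By
(\ref{eq:airy}), Eq.~(\ref{eq:ode}) then becomes
\begin{equation}
(ZS_t^2)'=2\lambda_2(x-t)S_t^2 .
\end{equation}
Integrate between two zeros of $S_t$. Since $x-t<0$ between them, $\lambda_2=0$. Hence
$\beta'=\Gamma'=0$ almost everywhere, and $Z=0$. By (\ref{eq:bc}), $\beta=\Gamma=0$. Then $W=-g'(t)$
is a constant, and (\ref{eq:bc}) gives $g=W=0$. This contradicts the normalization. $\square$

\emph{Proof of Theorem 1.} We return to the original units and form consecutive blocks,
$M_{j+1}=M_j'$. Let $x_j$ and $\sigma_j$ be the centre and the inverse length at $N=M_j$. Let
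$\epsilon_j$ be the largest error in the $j$th block. Lemma~1 gives
\begin{equation}
x_{j+1}-x_j\sim\frac1{4\sigma_j},\quad V(x_{j+1})-V(x_j)\sim\frac{\sigma_j^2}4,
\label{eq:blocks}
\end{equation}
and $E_{M_j}<V(x_{j+1})$ for large $j$. The steps in a block add up to $1/4+o(1)$. Lemma~3 and
H\"older's inequality therefore give
\begin{equation}
\Big|\frac{\sigma_{j+1}}{\sigma_j}-1\Big|\le C\epsilon_j,\qquad
\frac1{(M_{j+1}-M_j)^2}\le C\epsilon_j .
\label{eq:two}
\end{equation}

Suppose that $\varepsilon_N\le\eta N^{-2/3}$ for all large $N$. The second inequality gives
$M_{j+1}\ge M_j+(C\eta)^{-1/2}M_j^{1/3}$, and so
\begin{equation}
j\le C\eta^{1/2}M_j^{2/3}
\label{eq:j}
\end{equation}
for large $j$. Consequently $\epsilon_j\le C\eta^{3/2}/j$. If $\eta$ is below an absolute constant,
the first inequality in (\ref{eq:two}) yields $\sigma_i^2\le(i/j)\sigma_j^2$ for $i\ge j\ge j_0$,
with some fixed $j_0$.

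Let $M_{J-1}\le N<M_J$, with $J$ large. Then $E_N<V(x_{J+1})$, so $\varphi_N$ has no node beyond
$x_{J+1}$. On $[x_j,x_{j+1}]$, with $j_0\le j\le J$, we have
\begin{equation}
E_N-V\le\sum_{i=j}^J\sigma_i^2\le\sigma_j^2J^2/j .
\end{equation}
By Sturm's comparison theorem this interval contains at most $1+J/\sqrt j$ nodes. Since
$E_N=O(J^2)$, the fixed interval $[0,x_{j_0}]$ contains $O(J)$ nodes. By (\ref{eq:j}), the number of
nodes in $x\ge0$ is at most
\begin{equation}
2J^{3/2}+O(J)\le C\eta^{3/4}N+o(N).
\end{equation}
If also $\varepsilon_N^-\le\eta N^{-2/3}$ for large $N$, the same bound holds in $x\le0$. But
$\varphi_N$ has exactly $N$ nodes. So $\eta$ is bounded below by an absolute constant. For an even
trap, use the reflected scaling at the left edge. $\square$

\emph{Proof of Theorem 2.} Suppose that $\gamma>2$. By (\ref{eq:key}) and H\"older's inequality,
$M'>2M$ for large $M$, and then
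\begin{equation}
\sum_{k=M}^{2M-1}\delta_k=O\big(M^{(2-\gamma)/3}\big).
\end{equation}
Summing over dyadic $M$ gives $\sum\delta_k<\infty$. This is impossible, since every block
contributes $1/4+o(1)$.

Now let $2/3<\gamma<2$. The case $\gamma=2$ follows by decreasing $\gamma$. The second inequality in
(\ref{eq:two}) gives $j=O(M_j^{1-\gamma/2})$, so that $\epsilon_j=O(j^{-2\gamma/(2-\gamma)})$. This
is summable because $\gamma>2/3$. By the first inequality, $\sigma_j$ has a finite positive limit
$\sigma$. Equation (\ref{eq:blocks}) and monotonicity then give $V(x)/x\to\sigma^3$. Finally, for
$M_{J-1}\le N<M_J$ we have $E_N<V(x_{J+1})=O(J)=O(N^{1-\gamma/2})$. $\square$

We turn to the examples. An exactly linear wall removes the drift of the scale, and a long shallow
region behind it makes the levels dense. The following estimate combines the two effects. Its contour
argument is of the type introduced by Pleijel \cite{Pleijel63}.

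\textbf{Lemma 4.} \emph{Let $V\ge-C_0$ be a smooth trap with $V(x)=x$ for $x\ge0$, and let
$E_{N-1}<\mu<E_N$. Assume that $N\le\mu^L$ and $\mu\log^2\mu\le X\le\mu^L$. Assume also that on
$[-X,0]$ one has $V\le\mu/4$, as well as $|V^{(j)}|\le C_j$ and $\int|V^{(j)}|\le C_j\mu$ for all
$j\ge1$. Then there is a centre $a_N$ such that, as $\mu\to\infty$,}
\begin{equation}
\Delta_N(s)=O(y^2),\qquad y=\mu^{1/2}X^{-1}\log^2\mu .
\end{equation}
\emph{The implied constant depends only on $s$, $L$ and the $C_j$.}

\emph{Proof.} Let $\psi$ be the solution of $H\psi=z\psi$ that is square integrable at $-\infty$.
For $x\ge0$ it is proportional to $\Bi(x-z)+w(z)\Ai(x-z)$, and the diagonal Green function is
\begin{equation}
G(x,x;z)=\pi\big(\Ai\,\Bi+w(z)\Ai^2\big)(x-z).
\label{eq:green}
\end{equation}
For $x\ge0$ we also have $\varphi_k=c_k\Ai(x-E_k)$. Thus $w$ is meromorphic and real on the real
axis, and $\pi w$ has residue $-c_k^2$ at $E_k$.

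We claim that $w(z)=i+O(\mu^{-\infty})$ for $\im z=y$ and $\mu/2\le\re z\le\mu$. The function
$m=-\psi'/\psi$ solves $m'=m^2+\kappa^2$, where $\kappa=\sqrt{z-V}$. Define the WKB terms by
$m_0=i\kappa$ and
\begin{equation}
2m_0m_j=m_{j-1}'-\sum_{l=1}^{j-1}m_lm_{j-l} .
\end{equation}
For $j\ge1$, $m_j$ is a linear combination of nonempty products of derivatives of $V$, each
multiplied by some $\kappa^{-l}$ with $l\ge j+1$. Put $\tilde m=\sum_{j\le J}m_j$ and
$\tilde\psi(x)=\exp\int_x^0\tilde m$.

On $[-X,0]$ we have $|\kappa|\asymp\mu^{1/2}$, $\im\kappa\asymp y\mu^{-1/2}$ and
$\int|\tilde m-m_0|=O(1)$. So $\tilde\psi$ is bounded there, and is $O(\mu^{-\infty})$ on
$[-X,-X+1]$. Moreover $(H-z)\tilde\psi=O(\mu^{-J/2})$. Let $\theta$ be a cutoff that rises from zero
to one on $[-X,-X+1]$, and normalize $\psi(0)=1$. In $L^2(-\infty,0)$, Green's identity gives
$\|\psi\|^2=\im m(0)/y$ and
\begin{equation}
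|m(0)-\tilde m(0)|\le\|\psi\|\,\|(H-z)(\theta\tilde\psi)\| .
\end{equation}
Both $X$ and $1/y$ are polynomially bounded in $\mu$. So $m(0)-\tilde m(0)$ is smaller than any
given power of $1/\mu$ when $J$ is large.

The value $\tilde m(0)$ depends only on the Taylor series of $V$ at zero. It is therefore a
truncation of the standard asymptotic series \cite{Olver} for $m_*=-\psi_*'/\psi_*$, where
$\psi_*=\Bi+i\Ai$ is evaluated at $-z$. Hence $m(0)-m_*=O(\mu^{-\infty})$. With all Airy functions
evaluated at $-z$, we have
\begin{equation}
(w-i)\big(\Ai'+m(0)\Ai\big)=\big(m_*-m(0)\big)\psi_*
\end{equation}
and $\Ai'+m_*\Ai=-1/(\pi\psi_*)$. Both $\Ai$ and $\psi_*$ are bounded there, since $y\sqrt\mu\le1$.
The claim follows.

Let $f(z)$ be the operator on $L^2(\mu+s-1,\infty)$ with kernel $\Ai(x-z)\Ai(x'-z)$. The trace norms
of $f$ and $f'$ are $O(\ee^{\re z-\mu})$ for $\re z\le\mu+1$ and $|\im z|\le1$. On this space
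$K_N=\sum_{k<N}c_k^2f(E_k)$, while the Airy kernel centred at $a$ is $\int_{-\infty}^af$.

Choose $\mu_1\in(\mu/2,\mu/2+1)$ outside the spectrum. Energies below $\mu_1$ contribute
$O(\mu^{-\infty})$ to both operators, because $c_k^2\le1/\varrho(-E_k)=O(1)$ and $N\le\mu^L$. The
residue theorem gives
\begin{equation}
K_N-\int_{-\infty}^\mu f=\im\int(w-i)f\,\dd z+O(\mu^{-\infty}).
\end{equation}
Here the path joins $\mu_1$, $\mu_1+iy$, $\mu+iy$ and $\mu$, and the imaginary part is taken of the
kernel. The horizontal segment is negligible by the claim.

On the last segment we use $F(z)=G(\mu,\mu;z)=\int(E-z)^{-1}\dd\Sigma(E)$, where $\Sigma$ is a
positive measure. By the claim and (\ref{eq:green}), $F(\mu+iy)=O(1)$. Since $|F'|\le\im F/\im z$,
we have $F(\mu+it)=O(y/t)$ for $0<t\le y$. Integrating under $\dd\Sigma$ also gives
\begin{multline}
\int_0^y\big|\re F(\mu+it)-\re F(\mu+iy)\big|\,\dd t\\
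\le\frac\pi2\int\frac{y^2\,\dd\Sigma(E)}{(E-\mu)^2+y^2}=O(y).
\end{multline}
Let $F_*$ be the expression (\ref{eq:green}) with $x=\mu$ and $w=i$. It is bounded on the segment,
and at $z=\mu+it$ we have
\begin{equation}
(w-i)f=(F-F_*)\Big[\frac{f(\mu)}{\pi\Ai(0)^2}+O(t)\Big].
\end{equation}
The segment therefore contributes $bf(\mu)+O(y^2)$, where $b=O(y)$ is real and independent of $s$.
The same argument at $\mu_1$ shows that the first segment contributes $O(\ee^{-\mu/2})$. Altogether
$K_N=\int_{-\infty}^{\mu+b}f+O(y^2)$ in trace norm, and we take $a_N=\mu+b$. $\square$

\emph{Proof of Theorem 3.} For the potentials below, the number of levels under a large $\mu$ is
comparable to $\mu^{1/2}$ times the length of $\{V<\mu\}$. The upper bound follows from Sturm's
theorem. The lower bound follows from Dirichlet bracketing on $\{V<\mu/2\}$.

In (a) we have $0<p<1$ and $N\asymp\mu^{1/2+1/p}$, that is, $\mu\asymp N^{1-\gamma/2}$. Lemma~4
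applies with $X=(\mu/4)^{1/p}$ and gives
$\Delta_N(s)=O(\mu^{1-2/p}\log^4\mu)=O(N^{-\gamma}\log^4N)$.

In (b), let $v$ be smooth and convex, with $v=x$ for $x\ge0$ and $v=-1$ for $x\le-2$. Take
$V_N(x)=v(|x|-X)$, where $X=N^{1-\eta}$ and $0<\eta<1/3$. Then $\mu\asymp N^{2\eta}$. After a
translation by $X$, Lemma~4 gives $\Delta_N(s)=O(N^{-2+4\eta}\log^4N)$. Choose $\eta<(2-\gamma)/4$.
$\square$

In conclusion, the exponent $2/3$ found in Ref.~\cite{Eisler13} for power laws cannot be improved by
any fixed symmetric trap that is monotone at large distances, whatever centring and scale are used.
This includes $V=|x|$, where the curvature prefactor $p-1$ vanishes but the level spacing remains. A
larger exponent is possible at one edge of an asymmetric trap. It requires an asymptotically linear
wall and a slowly growing Fermi energy, and the supremum of the attainable exponents is $2$.

Several questions remain. The constant $c$ comes from a compactness argument, and we know neither its
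optimal value nor whether a power law attains it. We have not decided whether a single edge can have
error $O(N^{-2})$. Our lower bounds concern the mean particle number and the distances that control
it, and a bound for the Tracy--Widom law of the last particle alone would need a different argument.
Finally, monotonicity enters Lemmas 1 and 2, and it would be interesting to know whether a wall that
oscillates at all distances can evade the bound.

\end{document}
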